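# Test sets for subdifferentials of pointwise suprema

Claude

*Autonomous unpublished manuscript*

**Abstract** Ioffe's formula expresses the subdifferential of a supremum $\varphi$ through ε-subdifferentials of the almost active functions and normals to a family of convex sets covering $\operatorname{dom}\varphi$. Under the usual assumption that biconjugation commutes with the supremum, we determine exactly which families of sets make the formula valid for all representations of a given $\varphi$. We do the same for all suprema with a given convex domain, where the commutation is required only on that domain. Covering turns out to be unnecessary. Under the usual assumption, an explicit sequence of normal cones suffices in every Hausdorff locally convex space, whereas Ioffe's theorem may need a family of arbitrarily large cardinality. An example in $\ell_2$ shows that finitely many cones do not always suffice.

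**Keywords** Convex function · Pointwise supremum · ε-subdifferential · Normal cone

**Mathematics Subject Classification** 49J52 · 52A41 · 90C25

## 1 Introduction

Consider a nonempty family $\{\varphi_t,\ t\in T\}$ of extended-real-valued functions on a Hausdorff locally convex space $X$, its supremum $\varphi$, and a point $\bar x$ at which $\varphi$ is finite. For $\varepsilon>0$ put
$$T_\varepsilon=\{t:\varphi_t(\bar x)>\varphi(\bar x)-\varepsilon\},\qquad A_\varepsilon=\operatorname{conv}\bigcup_{t\in T_\varepsilon}\partial_\varepsilon\varphi_t(\bar x).$$
To recover $\partial\varphi(\bar x)$ from these sets one usually assumes that
$$\varphi^{**}=\sup_{t\in T}\varphi_t^{**}.\tag{1}$$
One also chooses a nonempty family $\mathcal Q$ of convex sets containing $\bar x$, which we call *test sets*. The two formulas in question are
$$\partial\varphi(\bar x)=\bigcap_{\varepsilon>0,\ Q\in\mathcal Q}\operatorname{cl}^*\big(A_\varepsilon+N(Q,\bar x)\big),\tag{2}$$
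$$\partial\varphi(\bar x)=\bigcap_{\varepsilon>0,\ Q\in\mathcal Q}\operatorname{cl}^*\big(A_\varepsilon+N_\varepsilon(Q,\bar x)\big).\tag{3}$$

Hantoute et al. (2008) proved (2) for convex functions, using all finite dimensional sections of $\operatorname{dom}\varphi$ through $\bar x$. López and Volle (2010) dropped convexity and used the segments from $\bar x$ to all points of $\operatorname{dom}\varphi$. Ioffe (2012, Theorem 6.2) unified these results as follows. Suppose that (1) holds and that the test sets lie in $\operatorname{dom}\varphi^{**}$ and cover $\operatorname{dom}\varphi$. Then (3) holds if all of them are closed, and (2) holds if all have nonempty relative interior or all the cones $\mathbb R_+(Q-\bar x)$ are closed. His Remark 6.7 suggests that this freedom of choice might help to reduce the number of sets.

Other work has gone in two directions. For convex functions, Li and Ng (2011) gave characterization conditions for such formulas, and they and Correa et al. (2016) weakened (1), the latter to an equality on $\operatorname{dom}\varphi$. Pérez-Aros (2019), Correa et al. (2021) and Caro and Hantoute (2026) obtained formulas of another type, which avoid normal cones by using ε-subdifferentials of non-active functions as well. We keep to the almost active functions. As far as we know, the admissible families in (2) and (3) have not been characterized, and all earlier versions of (2) that assume only (1) use a covering of the domain.

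We prove three theorems.

- Theorem 4.2 gives a necessary and sufficient condition on $\mathcal Q$ for (2), or (3), to hold for all families that satisfy (1) and have a given supremum.
- Theorem 5.2 extends Ioffe's theorem. It replaces covering by a density condition, relaxes the requirements on the individual sets, and weakens (1). For a given convex domain, its condition on $\mathcal Q$ is also necessary.
- Theorem 6.1 shows that, under (1) alone, countably many test sets suffice in (2), with no separability or completeness assumption.

The last bound is optimal (Example 6.3), and it cannot be reached with the families allowed in Ioffe's theorem (Example 6.2).

Section 3 reduces both formulas to inequalities along a cone of directions. Sections 4 and 5 treat a given function and a given domain, and Sect. 6 counts the test sets. Only textbook facts are used without proof. Borrowed arguments are identified where they occur.

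## 2 Preliminaries

The dual $X^*$ carries the weak* topology, with closure $\operatorname{cl}^*$. We write $\Gamma(X)$ for the class of proper convex lower semicontinuous (l.s.c.) functions and $i_C$ for the indicator of a set $C$. The biconjugate $f^{**}$ is the supremum of the continuous affine minorants of $f$. If $f(x)$ is finite and $\varepsilon\ge0$, then
$$\partial_\varepsilon f(x)=\{x^*:\langle x^*,h\rangle\le f(x+h)-f(x)+\varepsilon\ \ \forall h\in X\}.$$
We put $\partial f=\partial_0f$, $N_\varepsilon(Q,x)=\partial_\varepsilon i_Q(x)$ and $N=N_0$.

A functional belongs to the weak* closure of a nonempty convex set if and only if it is majorized by the support function of that set. For $f\in\Gamma(X)$, $x\in\operatorname{dom}f$ and $\varepsilon>0$, the support function of $\partial_\varepsilon f(x)$ is
$$f'_\varepsilon(x;h)=\inf_{\lambda>0}\frac{f(x+\lambda h)-f(x)+\varepsilon}{\lambda}$$
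(Zălinescu 2002, Theorem 2.4.11). It majorizes the directional derivative $f'(x;h)$, which is the same infimum with $\varepsilon=0$.

Sublinear functions take values in $(-\infty,\infty]$ and vanish at zero. An l.s.c. sublinear function $s$ is the support function of $\partial s(0)=\partial_\varepsilon s(0)$. If $B$ is closed, convex and contains zero, its gauge $\gamma_B$ is the support function of the polar $B^\circ=\{x^*:x^*\le1\text{ on }B\}$. Moreover $B=\{\gamma_B\le1\}$ and $\operatorname{dom}\gamma_B=\mathbb R_+B$.

Cones contain zero and need not be convex. By $\operatorname{ri}Q$ we mean the interior of $Q$ in its closed affine hull. If $Q$ is convex and contains zero, then $\operatorname{ri}Q\subset\operatorname{ri}(\mathbb R_+Q)$. If $P$ is a convex cone, $k\in\operatorname{ri}P$ and $h\in\operatorname{cl}P$, then $h+\lambda k\in\operatorname{ri}P$ for all $\lambda>0$.

The value $\varphi(\bar x)$ is always assumed finite. In all proofs we translate so that $\bar x=0$ and $\varphi(0)=0$.

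## 3 Tested directions

We handle (2) and (3) together, and "the formula" will mean either of them. Its cone of *tested directions* is
$$E=\bigcup_{Q\in\mathcal Q}\operatorname{cl}\big(\mathbb R_+(Q-\bar x)\big)\ \text{ for (2)},\qquad E=\bigcup_{Q\in\mathcal Q}\mathbb R_+(\operatorname{cl}Q-\bar x)\ \text{ for (3)}.$$
Let $s_\varepsilon$ be the support function of $A_\varepsilon$, equal to $-\infty$ if $A_\varepsilon=\emptyset$. It is nondecreasing in $\varepsilon$. Put
$$d=\inf_{\varepsilon>0}s_\varepsilon,\qquad\psi=\sup_{t\in T}\varphi_t^{**}.$$
Note that $\psi\le\varphi^{**}\le\varphi$. Condition (1) is not assumed in this section.

**Lemma 3.1** *The right-hand side of the formula equals*
$$R=\{x^*:\langle x^*,h\rangle\le d(h)\ \ \forall h\in E\}.$$

*Proof* If some $A_\varepsilon$ is empty, both sets are empty, because $0\in E$. Otherwise we compare support functions. The support function of $N(Q,0)$ is the indicator of $\operatorname{cl}(\mathbb R_+Q)$. So $x^*\in\operatorname{cl}^*(A_\varepsilon+N(Q,0))$ means that $x^*\le s_\varepsilon$ on this cone, which proves the claim for (2).

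Since $N_\varepsilon(Q,0)=\varepsilon(\operatorname{cl}Q)^\circ$, the relation $x^*\in\operatorname{cl}^*(A_\varepsilon+N_\varepsilon(Q,0))$ means that $x^*\le s_\varepsilon+\varepsilon\gamma_{\operatorname{cl}Q}$. The infimum of these functions over $\varepsilon$ is $d$ on $\mathbb R_+\operatorname{cl}Q$ and $+\infty$ elsewhere. □

The next lemma adapts the arguments of Ioffe (2012, Lemmas 4.1 and 6.1). Part (a) goes back to López and Volle (2010).

**Lemma 3.2**

(a) *For all $x\in X$ and $\varepsilon>0$, $\ s_\varepsilon(x-\bar x)\le\psi(x)-\varphi(\bar x)+2\varepsilon$.*

(b) *If $\psi(\bar x)=\varphi(\bar x)$, then all $A_\varepsilon$ are nonempty and $d\ge\psi'(\bar x;\cdot)$ on $\mathbb R_+(\operatorname{dom}\psi-\bar x)$.*

*Proof* Let $\mathcal M$ be the set of continuous affine functions that minorize at least one $\varphi_t$, so that $\psi=\sup\mathcal M$. If $t\in T_\varepsilon$ and $x^*\in\partial_\varepsilon\varphi_t(0)$, then $x^*-2\varepsilon\in\mathcal M$. This gives (a).

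If $x^*+a\le\varphi_t$, then $a\le\varphi_t(0)\le0$. If also $a>-\varepsilon$, it follows that $t\in T_\varepsilon$ and $x^*\in\partial_\varepsilon\varphi_t(0)$. Thus
$$x^*+a\in\mathcal M,\quad a>-\varepsilon\quad\Longrightarrow\quad x^*\in A_\varepsilon.\tag{4}$$

Let $\psi(0)=0$. Then $\psi\in\Gamma(X)$, and $A_\varepsilon\ne\emptyset$ by (4). Take $h\in\operatorname{dom}\psi$ and $\lambda\in(0,1)$. Considering separately the members of $\mathcal M$ with $a>-\varepsilon$ and with $a\le-\varepsilon$, we get
$$\psi(\lambda h)\le\max\{\lambda s_\varepsilon(h),\ \lambda\psi(h)-(1-\lambda)\varepsilon\}.$$
As $\lambda\to0$, the second term tends to $-\varepsilon$, while $\liminf\psi(\lambda h)\ge0$. Hence $\psi'(0;h)\le\psi(\lambda h)/\lambda\le s_\varepsilon(h)$ for small $\lambda$. □

If $\varphi^{**}(\bar x)<\varphi(\bar x)$, then $\partial\varphi(\bar x)=\emptyset$, and part (a) with $x=\bar x$ shows that $A_\varepsilon=\emptyset$ for small $\varepsilon$. In this case the formula holds for every $\mathcal Q$.

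## 4 The case of a given function

Fix a function $\varphi$, not necessarily convex. A *representation* of $\varphi$ is a family that has supremum $\varphi$ and satisfies (1). Write $f=\varphi^{**}$. By the last observation we may assume throughout this section that $f(\bar x)=\varphi(\bar x)$. Then $f\in\Gamma(X)$ and $\partial_\varepsilon f(\bar x)=\partial_\varepsilon\varphi(\bar x)$ for all $\varepsilon\ge0$.

Outside $\mathbb R_+(\operatorname{dom}f-\bar x)$, the function $d$ may depend on the representation. To find its exact bounds, put
$$G_\varepsilon=\{x\in\operatorname{dom}f:\ f(x)-f'(x;x-\bar x)>f(\bar x)-\varepsilon\},$$
$$m(h)=\inf_{\varepsilon>0}\ \sup_{x\in G_\varepsilon}\big(-f'(x;-h)\big).$$
As the proof below shows, at a point of $G_\varepsilon$ only almost active affine minorants can come arbitrarily close to $f$.

**Lemma 4.1** *For every $h\in X$, the infimum of $d(h)$ over all representations of $\varphi$ is $m(h)$. Every representation satisfies $d\le f'(\bar x;\cdot)$, with equality for the representation consisting of $\varphi$ alone.*

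*Proof* Lemma 3.2(a) gives $d\le f$, so $d\le f'(0;\cdot)$ by positive homogeneity. For the representation $\{\varphi\}$ we have $s_\varepsilon=f'_\varepsilon(0;\cdot)\ge f'(0;\cdot)$. This proves the second statement.

We next show that $d\ge m$ for every representation. Let $x\in G_\varepsilon$ and choose $\mu>0$ with
$$q:=\frac{f(x+\mu x)-f(x)}{\mu}<f(x)+\varepsilon.$$
By (1), for each $\eta>0$ there is $\ell=x^*+a\in\mathcal M$ with $\ell(x)>f(x)-\eta$. Since $\ell(x+\mu x)\le f(x+\mu x)$, we have $\langle x^*,x\rangle<q+\eta/\mu$. Consequently
$$a=\ell(x)-\langle x^*,x\rangle>f(x)-q-\eta-\eta/\mu.$$
For small $\eta$ this exceeds $-\varepsilon$, and then $x^*\in A_\varepsilon$ by (4). Thus, for every $\tau>0$,
$$s_\varepsilon(h)\ge\frac{\ell(x)-\ell(x-\tau h)}{\tau}\ge\frac{f(x)-\eta-f(x-\tau h)}{\tau}.$$
Letting $\eta\to0$ and then taking the supremum over $\tau$, we get $s_\varepsilon(h)\ge-f'(x;-h)$. Hence $d(h)\ge m(h)$.

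Now let $c>m(h)$ be real. Choose $\varepsilon>0$ such that $f'(x;-h)>-c$ for all $x\in G_\varepsilon$. Let $\mathcal L$ consist of the continuous affine minorants $x^*+a$ of $f$ for which
$$a\le-\varepsilon\quad\text{or}\quad\langle x^*,h\rangle\le c.$$
We claim that $\sup\mathcal L=f$. Subtracting $\varepsilon$ from any continuous affine minorant gives a member of $\mathcal L$, so the claim holds outside $\operatorname{dom}f$.

Let $x\in\operatorname{dom}f$ and $\eta>0$. Each $x^*\in\partial_\eta f(x)$ defines a minorant
$$\ell(y)=f(x)-\eta+\langle x^*,y-x\rangle,$$
and it suffices to choose $x^*$ so that $\ell\in\mathcal L$. If $x\in G_\varepsilon$, then $f'_\eta(x;-h)>-c$, so we can choose $x^*$ with $\langle x^*,h\rangle<c$. If $x\notin G_\varepsilon$, then $f'_\eta(x;x)\ge f(x)+\varepsilon$. We can then choose $x^*$ with $\langle x^*,x\rangle>f(x)+\varepsilon-\eta$, which gives $\ell(0)<-\varepsilon$. The claim follows.

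Add to $\mathcal L$ the function equal to $-\varepsilon$ at zero and to $\varphi$ elsewhere. The result is a representation of $\varphi$. All its members with index in $T_\varepsilon$ are affine and satisfy $\langle x^*,h\rangle\le c$. Therefore $d(h)\le c$. □

**Theorem 4.2** *Let $\varphi^{**}(\bar x)=\varphi(\bar x)$. The formula holds for every representation of $\varphi$ if and only if both of the following conditions hold:*

(i) *$\langle x^*,h\rangle\le m(h)$ for all $x^*\in\partial\varphi(\bar x)$ and $h\in E$;*

(ii) *every $x^*$ with $x^*\le(\varphi^{**})'(\bar x;\cdot)$ on $E$ belongs to $\partial\varphi(\bar x)$.*

*Proof* By Lemmas 3.1 and 4.1, the intersection of the sets $R$ over all representations is $\{x^*:x^*\le m\text{ on }E\}$. The largest of these sets is $\{x^*:x^*\le f'(0;\cdot)\text{ on }E\}$. So (i) says that $\partial\varphi(0)\subset R$ for every representation, and (ii) says that $R\subset\partial\varphi(0)$ for every representation. □

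**Example 4.3** On $\mathbb R^2$ let $\varphi(u,v)=u^2/v$ for $v>0$, $\varphi(0,0)=0$ and $\varphi=\infty$ elsewhere, and let $\bar x=0$. This function is l.s.c. and sublinear, so $G_\varepsilon=\operatorname{dom}\varphi$. Its gradients at the points $(r,1)$ give
$$m(h)\ge\sup_{r\in\mathbb R}(2rh_1-r^2h_2)=\varphi(h).$$
Theorem 4.2 therefore applies to $\mathcal Q=\{\mathbb R^2\}$. Every representation satisfies $\partial\varphi(0)=\bigcap_\varepsilon\operatorname{cl}A_\varepsilon$, although the normal cone to the domain is nontrivial.

## 5 The case of a given domain

We now look for conditions which, like Ioffe's, involve only the domain and the test sets. They are expressed by a one-sided variant of the classical topology generated by barrels.

Let $K$ be a convex cone. Denote by $\mathcal B(K)$ the collection of closed convex sets $B$ such that $0\in B$ and $K\subset\mathbb R_+B$. For a cone $F$ put
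$$\operatorname{cl}_KF=\{h\in X:\ (h+B)\cap F\ne\emptyset\ \ \forall B\in\mathcal B(K)\}.$$
Closed convex neighborhoods of zero belong to $\mathcal B(K)$, so $F\subset\operatorname{cl}_KF\subset\operatorname{cl}F$. The definition also gives
$$k\in K,\quad h+\lambda k\in F\ \ \forall\lambda>0\quad\Longrightarrow\quad h\in\operatorname{cl}_KF.\tag{5}$$

**Lemma 5.1** *A vector $h$ belongs to $\operatorname{cl}_KF$ if and only if $s(h)\ge0$ for every l.s.c. sublinear function $s$ that is finite on $K$ and nonnegative on $F$. In particular, $\operatorname{cl}_KF$ is a cone and $\operatorname{cl}_K(\operatorname{cl}_KF)=\operatorname{cl}_KF$.*

*Proof* Let $h\in\operatorname{cl}_KF$ and let $s$ be such a function. For $\eta>0$ the set $B=\{s\le\eta\}$ belongs to $\mathcal B(K)$. Choosing $b\in B$ with $h+b\in F$, we get $0\le s(h+b)\le s(h)+\eta$. Hence $s(h)\ge0$.

Conversely, suppose that $(h+B)\cap F=\emptyset$ for some $B\in\mathcal B(K)$. Define
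$$s(x)=\inf_{\tau\ge0}\big(\gamma_B(x-\tau h)-\tau\big).\tag{6}$$
This function is convex and positively homogeneous, $s\le\gamma_B$, and $s(h)\le-1$. Since $0\in F$, we have $-h\notin B$. So there is $v^*\in B^\circ$ with $\kappa:=\langle v^*,-h\rangle-1>0$, and
$$\gamma_B(x-\tau h)-\tau\ge\langle v^*,x\rangle+\kappa\tau.\tag{7}$$
Thus $v^*\le s\le\gamma_B$, and $s$ is sublinear and finite on $K$.

To prove lower semicontinuity, take a net $x_i\to x$ with $s(x_i)<r<\infty$. Choose $\tau_i\ge0$ such that $\gamma_B(x_i-\tau_ih)-\tau_i<r$. By (7) the $\tau_i$ are eventually bounded, so a subnet converges to some $\tau\ge0$. As $\gamma_B$ is l.s.c., $s(x)\le\gamma_B(x-\tau h)-\tau\le r$.

Finally, if $s(x)<0$, then $\gamma_B(x-\tau h)<\tau$ for some $\tau>0$. Then $x/\tau\in h+B$, and hence $x\notin F$. So $s\ge0$ on $F$. □

Let $C$ be a convex set containing $\bar x$. In place of (1) we shall use the condition
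$$\operatorname{dom}\varphi\subset C\subset\operatorname{dom}\varphi^{**},\qquad\varphi^{**}=\sup_{t\in T}\varphi_t^{**}\ \text{ on }C.\tag{8}$$
Condition (1) implies (8) with $C=\operatorname{dom}\varphi^{**}$. For convex functions, the choice $C=\operatorname{dom}\varphi$ gives the condition of Correa et al. (2016).

**Theorem 5.2** *Let $C$ be a convex set containing $\bar x$, and let $K=\mathbb R_+(C-\bar x)$.*

(a) *The formula holds for every family $\{\varphi_t\}$ that satisfies (8) and*
$$E\subset\operatorname{cl}_KK,\qquad\operatorname{dom}\varphi-\bar x\subset\operatorname{cl}_KE.\tag{9}$$

(b) *The formula holds for all families with $\operatorname{dom}\varphi=C$ that satisfy (8) if and only if*
$$\operatorname{cl}_KE=\operatorname{cl}_KK.\tag{10}$$
*If (10) fails, there is a counterexample consisting of two convex functions. If $C$ is the domain of a member of $\Gamma(X)$, both functions can be taken in $\Gamma(X)$.*

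*Proof* (a) By Lemma 3.2(a) and (8), $s_\varepsilon<\infty$ on $K$. So, when $A_\varepsilon\neq\emptyset$, the function $s_\varepsilon-x^*$ is l.s.c., sublinear and finite on $K$ for every $x^*$.

Let $x^*\in R$. Then all $A_\varepsilon$ are nonempty and $s_\varepsilon-x^*\ge0$ on $E$. By Lemma 5.1 and (9), this inequality holds on $\operatorname{dom}\varphi$. Therefore
$$\langle x^*,x\rangle\le s_\varepsilon(x)\le\varphi(x)+2\varepsilon\qquad(x\in\operatorname{dom}\varphi,\ \varepsilon>0),$$
and $x^*\in\partial\varphi(0)$.

Let $x^*\in\partial\varphi(0)$. Then $x^*\le\varphi^{**}$, so $x^*\le\psi$ on $C$. It follows that $\psi(0)=0$ and $x^*\le\psi'(0;\cdot)$ on $K$. By Lemma 3.2(b), $A_\varepsilon\neq\emptyset$ and $s_\varepsilon-x^*\ge0$ on $K$. Lemma 5.1 extends this inequality to $\operatorname{cl}_KK\supset E$. As $\varepsilon$ is arbitrary, $x^*\in R$.

(b) Sufficiency follows from (a). Suppose that (10) fails. Since $\operatorname{cl}_K$ is monotone and idempotent, there is either a vector $h\in E\setminus\operatorname{cl}_KK$ or a vector $h\in C\setminus\operatorname{cl}_KE$. Lemma 5.1 provides an l.s.c. sublinear $s$, finite on $K$, with $s(h)<0$. It is nonnegative on $K$ in the first case and on $E$ in the second.

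Let $g$ be a member of $\Gamma(X)$ with domain $C$ and $g(0)=0$ if there is one, and let $g=i_C$ otherwise. Put
$$\varphi_1=s,\qquad\varphi_2=g-1.$$
Then $\operatorname{dom}\varphi=C$ and $\varphi(0)=0$. Since $g^{**}=g$ on $C$, we have $\psi=\varphi$ on $C$, which gives (8). For $\varepsilon\le1$ we have $T_\varepsilon=\{1\}$ and $A_\varepsilon=\partial s(0)$. Thus $d=s$.

In the first case $\varphi\ge0$, so $0\in\partial\varphi(0)$, while $s(h)<0$ shows that $0\notin R$. In the second case $0\in R$. However, $\varphi(\lambda h)\le\max\{\lambda s(h),\lambda g(h)-1\}<0$ for small $\lambda>0$, so $0\notin\partial\varphi(0)$. □

**Remark 5.3** To recover Ioffe's theorem, take $C=\operatorname{dom}\varphi^{**}$. His covering assumption gives $\operatorname{dom}\varphi-\bar x\subset E$. A set $Q\subset C$ contributes only directions from $K$ if it is closed, in the case of (3), or generates a closed cone, in the case of (2). If $\operatorname{ri}Q\ne\emptyset$, then (5) with $k\in\operatorname{ri}Q-\bar x$ gives $\operatorname{cl}(\mathbb R_+(Q-\bar x))\subset\operatorname{cl}_KK$. This last step is the argument of Hantoute et al. (2008, Lemma 1). In every case (9) holds.

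In Fréchet spaces the conditions become more concrete. Part (b) below describes $\operatorname{cl}_KK$ by linear accessibility in the sense of Klee (1951). Its proof is a convex series argument (see Jameson 1972).

**Proposition 5.4** *Let $X$ be a Fréchet space, and let $C$ and $K$ be as in Theorem 5.2.*

(a) *If $\operatorname{ri}C\ne\emptyset$, in particular if $\dim X<\infty$, then (10) is equivalent to $\operatorname{cl}E=\operatorname{cl}K$.*

(b) *If $C=\operatorname{dom}g$ for some $g\in\Gamma(X)$, then*
$$\operatorname{cl}_KK=\{h:\ \exists k\in K\ \ \forall\lambda>0\ \ h+\lambda k\in K\}.$$

*Proof* (a) Taking closures in (10) gives $\operatorname{cl}E=\operatorname{cl}K$. Conversely, assume this equality and fix $k\in\operatorname{ri}K$. By (5), $E\subset\operatorname{cl}K=\operatorname{cl}_KK$.

Let $s$ be l.s.c., sublinear, finite on $K$ and nonnegative on $E$. A proper l.s.c. convex function on a Fréchet space is continuous in the interior of its domain (Zălinescu 2002). Applied in the closed span of $K$, this shows that $s$ is continuous on $\operatorname{ri}K$. Since $E\cap\operatorname{ri}K$ is dense in $\operatorname{ri}K$, we have $s\ge0$ there. For $h\in K$ and $\lambda>0$ we obtain $0\le s(h+\lambda k)\le s(h)+\lambda s(k)$, so $s(h)\ge0$. By Lemma 5.1, $K\subset\operatorname{cl}_KE$, and (10) follows.

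(b) One inclusion is (5). For the other, let $h\in\operatorname{cl}_KK$. The set $S=\{g\le g(0)+1\}$ is closed and convex, and $\mathbb R_+S=K$. Let $(V_n)_{n\ge1}$ be a decreasing base of closed convex neighborhoods of zero. Since $4^{-n}(S\cap V_n)\in\mathcal B(K)$, there are $b_n\in S\cap V_n$ with $h+4^{-n}b_n\in K$.

The series $k=\sum2^{-n}b_n$ converges, and both $k$ and $k-2^{-n}b_n$ belong to $S$. Given $\lambda>0$, choose $n$ with $2^{-n}\le\lambda$. Then
$$h+\lambda k=(h+4^{-n}b_n)+2^{-n}(k-2^{-n}b_n)+(\lambda-2^{-n})k\in K.\qquad\square$$

## 6 The number of test sets

For (3) the count is easy. Under (1), the single set $\{\varphi^{**}\le\varphi(\bar x)+1\}$ suffices. Indeed, when $\varphi^{**}(\bar x)=\varphi(\bar x)$ it gives $E=\mathbb R_+(\operatorname{dom}\varphi^{**}-\bar x)$, and Theorem 5.2(a) applies.

For (2) the same choice can fail, since a normal cone tests the whole closure of the cone generated by the set. We therefore use smaller sets. Condition (9) allows us to leave a hyperplane untested, and this makes a countable family possible.

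If $\operatorname{dom}\varphi=\{\bar x\}$, then under (1) the test set $\{\bar x\}$ suffices, by Theorem 5.2(a) with $C=\{\bar x\}$. In every other case a functional $u^*$ as in the next theorem exists.

**Theorem 6.1** *Let $\{\varphi_t\}$ be any family satisfying (1), and let $u^*\in X^*$ be nonconstant on $\operatorname{dom}\varphi$. For each nonzero integer $n$ put*
$$P_n=\{x:\ \varphi^{**}(x)\le\varphi(\bar x)+1,\ \langle u^*,x-\bar x\rangle=1/n\},\qquad Q_n=\operatorname{conv}(\{\bar x\}\cup P_n).$$
*Then (2) holds for $\mathcal Q=\{Q_n\}$. Moreover,*
$$\partial\varphi(\bar x)=\bigcap_{n\in\mathbb Z\setminus\{0\}}\operatorname{cl}^*\Big(\operatorname{conv}\bigcup_{t\in T_{1/|n|}}\partial_{1/|n|}\varphi_t(\bar x)+N(Q_n,\bar x)\Big).\tag{11}$$

*Proof* By the observation at the end of Sect. 3 we may assume that $\varphi^{**}(0)=0$. Let $C=\operatorname{dom}\varphi^{**}$ and $S=\{\varphi^{**}\le1\}$. Then $K=\mathbb R_+C=\mathbb R_+S=\operatorname{dom}\gamma_S$. Put $E_n=\operatorname{cl}(\mathbb R_+Q_n)$. The set
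$$\{h:\ \gamma_S(h)\le n\langle u^*,h\rangle\}$$
is a closed convex cone that contains $P_n$ and lies in $K$. Hence $E_n\subset K$, and so $E\subset K$.

Let $h\in K$ with $\langle u^*,h\rangle\ne0$. If $n$ has the sign of $\langle u^*,h\rangle$ and $|n|$ is large, then $h/(n\langle u^*,h\rangle)\in P_n$. Thus $h\in E$.

Let now $h\in K$ with $\langle u^*,h\rangle=0$. Choose $k\in\operatorname{dom}\varphi$ with $\langle u^*,k\rangle\ne0$. By the previous step, $h+\lambda k\in E$ for all $\lambda>0$, and (5) gives $h\in\operatorname{cl}_KE$. We have proved that
$$E\subset K\subset\operatorname{cl}_KE,\tag{12}$$
so Theorem 5.2(a) yields (2).

Formula (2) implies the inclusion $\subset$ in (11). Conversely, let $x^*$ belong to the right-hand side of (11). Then $x^*\le s_{1/|n|}$ on $E_n$ for every $n$. If $n$ and $n'$ have the same sign and $|n'|\ge|n|$, then $(n/n')P_n\subset P_{n'}$, so $E_n\subset E_{n'}$. Each $h\in E$ therefore lies in infinitely many $E_n$, and $\langle x^*,h\rangle\le d(h)$. Hence $x^*\in R=\partial\varphi(0)$. □

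The following two examples show that Ioffe's theorem gives no such bound, and that the bound cannot be lowered.

**Example 6.2** Let $I$ be an infinite set, $X=\ell_2(I)$, $\varphi(x)=\sum|x_i|$ and $\bar x=0$. Then $\varphi\in\Gamma(X)$ and $\operatorname{dom}\varphi=\ell_1(I)$. Let $Q\subset\ell_1(I)$ be a test set allowed in (2) by Ioffe's theorem. Then $\operatorname{cl}(\mathbb R_+Q)\subset\ell_1(I)$. This is clear if the cone is closed. If $k\in\operatorname{ri}Q$, it follows by writing $h=(h+k)-k$.

The set $Q$ contains only finitely many of the basis vectors $e_i$, since otherwise $\operatorname{cl}(\mathbb R_+Q)$ would contain a vector $\sum_ne_{i_n}/n\notin\ell_1(I)$. A covering of $\operatorname{dom}\varphi$ by such sets therefore has at least $\operatorname{card}I$ members.

**Example 6.3** We construct two functions in $\Gamma(\ell_2)$ for which (2) fails with every finite family of test sets, whether or not the sets lie in the domain.

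Let $f(x)=(\sum n^2x_n^2)^{1/2}$, $K=\operatorname{dom}f$, $e=(1/n)_{n\ge1}$ and $\bar x=0$. The set $K$ is a subspace and $e\notin K$. Define $s$ by (6) with $h=e$ and $B=\{f\le1\}$. By the proof of Lemma 5.1 with $F=K$, the function $s$ is l.s.c. and sublinear, and $s(e)<0$. Also $s=f$ on $K$, because $x-\tau e\notin K$ for $x\in K$ and $\tau>0$. For $\varphi_1=s$ and $\varphi_2=f-1$ we thus have $\varphi=f$ and $d=s$.

Suppose that (2) holds with a finite $\mathcal Q$. Then $E$ is closed. The inclusion $\partial f(0)\subset R$ gives $f\le s$ on $E$, so $e\notin E$. Consequently there is a finitely supported $k\notin E$ with $f(k)=1$. Put $\delta=\operatorname{dist}(k,E)\in(0,1]$ and $\theta=1-\delta^2/2$. For $h\in E$ with $f(h)=1$,
$$\delta^2\le\|h-k\|^2\le f(h-k)^2=2-2\sum n^2k_nh_n.$$
Hence $x^*=\theta^{-1}(n^2k_n)_{n\ge1}$ satisfies $x^*\le f\le s$ on $E$, that is, $x^*\in R$. But $\langle x^*,k\rangle=\theta^{-1}>f(k)$, so $x^*\notin\partial f(0)$. This contradicts (2).

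For a given domain, the number of sets needed can be found exactly.

**Corollary 6.4** *Let $C=\operatorname{dom}g$ with $g\in\Gamma(X)$, let $\bar x\in C$ and $K=\mathbb R_+(C-\bar x)$. Consider the families $\mathcal Q$ for which (2) holds whenever all $\varphi_t\in\Gamma(X)$ and $\operatorname{dom}\varphi=C$. If $\operatorname{cl}_KK=\operatorname{cl}K$, then $\{C\}$ is such a family. Otherwise the least cardinality of such a family is $\aleph_0$.*

*Proof* By Theorem 5.2(b), these are the families that satisfy (10). If $\mathcal Q$ is finite, then $E$ is closed and $\operatorname{cl}_KE=E$. In that case (10) forces $\operatorname{cl}_KK$ to be closed, and hence equal to $\operatorname{cl}K$. Conversely, if $\operatorname{cl}_KK=\operatorname{cl}K$, then $\{C\}$ satisfies (10). In the remaining case $C\ne\{\bar x\}$, and the sets $Q_n$ constructed for $g$ satisfy (12), hence (10). □

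**Remark 6.5** The first alternative includes domains with empty relative interior and a nonclosed cone $K$. An example is $C=\{(u,v):u^2\le v\}\times\ell_2^+$ in $\mathbb R^2\times\ell_2$, with $\bar x=0$. Here (5) applies to every $h\in\operatorname{cl}K$ with $k=((0,1),0)$.
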